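# The Price of Speed: Sample Bounds for Fitting Gaussian DAGs to Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery guarantee for I-FLOP (Chen and Markham, 2026) concerns an exact minimizer of the interventional BIC score, and we determine how many samples it costs to use a polynomial-time search instead. The task is to output any DAG, however dense, whose population fit is within $\varepsilon$ of optimal, given equally many samples from each environment of a linear Gaussian model on $p$ nodes with known hard-intervention targets. For the exact minimizer, $\widetilde O(p^2/\varepsilon)$ samples per environment suffice, whatever the largest variance inflation factor $\kappa$.

Suppose that the covariances of the environments agree up to a fixed factor $B\ge30$. For every fixed design, we show that the polynomial-time sample complexity is $\sqrt\kappa/\varepsilon$ if one node is targeted and $\kappa/\varepsilon$ if two or more are, up to fixed powers of $p$ and assuming $\mathsf{NP}\ne\mathsf{RP}$. Under the same conditions, the linear lower bound persists for bounded-degree DAGs with many single-node targets, whereas the dependence on $\kappa$ disappears for designs that separate every pair of nodes.

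## 1. Introduction

Gaussian observational data are easy to fit with a directed acyclic graph (DAG). A complete DAG in any order reproduces the covariance matrix, and the only difficulty is finding a sparse one. Hard interventions change this. Since the untargeted mechanisms must be shared across environments, an order can fit badly even when every edge is allowed.

Chen and Markham (2026) propose I-FLOP, which combines the fast order search of Wienöbst et al. (2026) with a target-filtered form of the interventional BIC of Hauser and Bühlmann (2012, 2015). They prove that parent selection is consistent for a fixed order, and that an exact global minimizer of the score recovers the interventional Markov equivalence class (I-MEC). The second proof first shows that the minimizer attains the optimal population fit, and then uses the penalty to select a sparsest DAG. We ask how far the first step can be extended to a fast algorithm.

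Three lines of earlier work bear on this question. The first concerns particular search procedures: Wang et al. (2017) show that greedy interventional equivalence search can stop at a wrong graph in the sample limit.

The second concerns worst-case complexity. Finding a Bayesian network with few parameters is NP-hard (Chickering et al., 2004), even when one is promised to exist (Bhattacharyya et al., 2024). These results need a constraint on the size of the output. As Wienöbst et al. (2026) point out, the standard constructions also involve hidden variables.

The third concerns conditioning. Sparse Gaussian graphical models and sparse equal-variance DAGs can be learned from a number of samples that does not depend on the condition number (Misra et al., 2020; Daskalakis et al., 2025). The closest result to ours is by Zhang et al. (2014). They show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, polynomial-time regression estimators with sparse output must pay for ill-conditioning, while exhaustive search does not. Their hardness again comes from sparsity. Our learner may output any DAG, so the hardness comes from the interventions, and its strength depends on the design.

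Let $\kappa$ bound the variance inflation factors of the observational distribution, and let $\varepsilon$ be the permitted loss of fit. For linear Gaussian models with equal sample sizes, we make three contributions:

1) We prove that $\widetilde O(p^2/\varepsilon)$ samples per environment suffice for the exact minimizer. When the covariances of the environments agree up to a constant factor, we give polynomial-time algorithms whose sample size is proportional to $\kappa$ for any design, proportional to $\sqrt\kappa$ for one targeted node, and independent of $\kappa$ for separating designs.

2) On the same class, with the constant factor at least 30, we prove matching exponents for every fixed design, unless $\mathsf{NP}=\mathsf{RP}$. The hard models are faithful and causally sufficient.

3) Under the same complexity assumption, we show that bounded degree does not lower the worst-case exponent. We also show that, without the condition on the covariances, no polynomial sample size suffices even for $\kappa=2$.

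## 2. Preliminaries

A linear Gaussian structural equation model (SEM) on a DAG $G^\star$ with node set $V$, $|V|=p$, consists of equations $X_v=\sum_{u\in\operatorname{Pa}(v)}W_{uv}X_u+\xi_v$ with independent noises $\xi_v\sim\mathcal N(0,\sigma_v^2)$, $\sigma_v>0$. A *design* is a family $\mathcal I=(I_0,\dots,I_m)$ of subsets of $V$ with $I_0=\emptyset$ and $m<2^p$. In environment $e$, the equations of the nodes in $I_e$ are replaced by a draw from an intervention distribution, independent of the noises.

We write $T=\bigcup_e I_e$ for the set of targeted nodes. The design is *separating* if, for any two nodes, some $I_e$ contains exactly one of them (Hyttinen et al., 2013). The model is *faithful* if the distribution in each environment is faithful to the corresponding intervention DAG.

Let $\Sigma^{(e)}$ be the covariance matrix in environment $e$ and $K^{(e)}$ its inverse. We observe $n$ samples per environment, $N=(m+1)n$ in total. The matrix $\widehat\Sigma^{(e)}$ is the centered sample covariance with divisor $n$.

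For a node $v$, let $\alpha_v$ be the fraction of environments with $v\notin I_e$. Let $\sigma^2_{v\mid P}$ be the residual variance of $X_v$ on $X_P$ under the average of their covariances, and let $\widehat\sigma^2_{v\mid P}$ be its sample version. Up to an additive constant, the target-filtered pooled score of Chen and Markham (2026) and its population fit component are

$$
S_{\mathrm{tf}}(G)=N\sum_{v}\frac{\alpha_v}{2}\log\widehat\sigma^2_{v\mid\operatorname{Pa}_G(v)}+\frac{|E_G|}{2}\log N,
\qquad
L_\infty(G)=\sum_{v}\frac{\alpha_v}{2}\log\sigma^2_{v\mid\operatorname{Pa}_G(v)}.
$$

For an order $\tau$, we write $u\prec v$ if $u$ precedes $v$. The set of predecessors of $v$ is $\operatorname{Pred}_\tau(v)$, and $G_\tau$ is the complete DAG with order $\tau$.

We identify a vector $c\in\mathbb R^V$ with the observational random variable $c^\top X$ and use covariance as the inner product. Norms refer to this inner product, with $\|\cdot\|$ and $\|\cdot\|_F$ denoting the operator and Frobenius norms of linear maps. Let $H_S$ be the span of $\{X_v:v\in S\}$, let $P_S$ be the orthogonal projection onto it, and let $P_S^\perp=\mathrm{Id}-P_S$.

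The standardized noises $b_v=\xi_v/\sigma_v$ form an orthonormal basis. So do the vectors $r_v^\tau$ obtained by applying Gram–Schmidt to the variables in the order $\tau$. The two bases coincide when $\tau$ is a topological order of $G^\star$.

## 3. The sample cost of fast order search

We work with three assumptions, and each result states which of them it needs. All proofs are in Appendix A.

**Assumption 1 (Data-generating process).** The data are independent samples, $n$ per environment, from a causally sufficient linear Gaussian SEM under a known design. The intervention distributions are nondegenerate Gaussians.

**Assumption 2 (Bounded collinearity).** Every node satisfies $\Sigma^{(0)}_{vv}K^{(0)}_{vv}\le\kappa$. Equivalently, the other variables leave at least a fraction $1/\kappa$ of its variance unexplained.

**Assumption 3 (Overlap).** Every environment satisfies $B^{-1}\Sigma^{(0)}\preceq\Sigma^{(e)}\preceq B\,\Sigma^{(0)}$.

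**Definition 1.** The *excess risk* of a DAG $G$ is $\Delta(G)=L_\infty(G)-L_\infty(G^\star)$. A *learner* is a randomized algorithm that receives the design, the parameters $\kappa,B,\varepsilon$ and the data, and returns a DAG $\widehat G$. It *attains accuracy* $\varepsilon$ on a class of models if $\Pr(\Delta(\widehat G)\le\varepsilon)\ge2/3$ for every model in the class.

The excess risk equals the average Kullback–Leibler (KL) divergence between the true environments and those of the best model on $G$. It vanishes on the true I-MEC, so lower bounds for this task also apply to I-MEC recovery. In upper bounds we count arithmetic operations. In lower bounds the learner reads its input to polynomially many bits.

### 3.1 Exact minimization of the pooled score

We begin with a finite-sample bound for the score itself, which serves as the benchmark.

**Proposition 2.** There is an absolute constant $C$ such that, under Assumption 1 and for $n\ge Cp$, the following holds with probability at least $0.9$. All DAGs $G,G'$ with $S_{\mathrm{tf}}(G)\le S_{\mathrm{tf}}(G')$ satisfy

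$$\Delta(G)\le3\Delta(G')+C\,\frac{p^2\log n}{n}.$$

In particular, an exact global minimizer has excess risk at most $Cp^2(\log n)/n$.

The bound involves neither $\kappa$ nor $B$. It also shows that a well-fitting complete DAG can be pruned by any score-decreasing procedure with little loss. It therefore suffices to find a good order.

### 3.2 Order search in polynomial time

Let $\Pi_e$ be the orthogonal projection onto the span of $\{b_v:v\in I_e\}$, and $\Pi_e^\tau$ the one onto the span of $\{r_v^\tau:v\in I_e\}$. The first can be computed without knowing the graph:

$$\Pi_e=\bigl(K^{(0)}-K^{(e)}+J^{(e)}\bigr)\Sigma^{(0)},\tag{1}$$

where $J^{(e)}$ is $(\Sigma^{(e)}_{I_eI_e})^{-1}$ padded with zeros. Differences of precision matrices are a known way to isolate intervened mechanisms (Varici et al., 2021; Squires et al., 2023). Here they reduce the fit of an order to a comparison of projections.

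**Lemma 3.** Suppose that Assumptions 1 and 3 hold, and let $D(\tau)=\max_e\|\Pi_e-\Pi_e^\tau\|_F^2$.

(a) If $B^2D(\tau)\le1/4$, then $\Delta(G_\tau)\le B^2D(\tau)/2$.

(b) If $\tau$ is a topological order of $G$, then $\|\Pi_e-\Pi_e^\tau\|^2\le C|I_e|^2(m+1)\Delta(G)$ for all $e$, where $C$ depends only on $B$.

Our algorithms test whether certain norms vanish. A test *passes* if the norm, computed with each $\widehat\Sigma^{(e)}$ in place of $\Sigma^{(e)}$, is at most $\rho=C_1\sqrt{p/n}$. The constant $C_1$ depends only on $B$. If a step cannot be carried out, the algorithm returns an arbitrary order.

> **Algorithm 1: Order search for any design**
>
> Start with $S=\emptyset$ and the empty order. While $S\ne V$:
> 1. Find $v\notin S$ such that the test of $\|P_S^\perp(\Pi_e-\mathbf 1\{v\in I_e\}\mathrm{Id})X_v\|/\|X_v\|$ passes for every $e$.
> 2. Append $v$ to the order and add it to $S$.

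With one targeted node $u$, only the set of predecessors of $u$ matters, and we can choose it more carefully. Let $\omega(v\mid S)=\|P_S^\perp X_v\|^2/\|X_v\|^2$, with sample version $\widehat\omega$.

> **Algorithm 2: Order search for $T=\{u\}$**
>
> Fix $e$ with $I_e=\{u\}$.
> 1. Let $F$ be the set of $v\ne u$ for which the test of $\|P^\perp_{V\setminus v}\Pi_e\|$ fails.
> 2. Let $U$ be the set of $v\ne u$ for which the test of $\|P_{\{v\}}\Pi_e\|$ passes.
> 3. Starting from $S=F$, apply the following moves until neither is possible:
>    - add a node $v\in U\setminus S$ with $\widehat\omega(v\mid S)>2\kappa^{-1/2}$;
>    - delete a node $v\in S\setminus F$ with $\widehat\omega(v\mid S\setminus v)<\tfrac12\kappa^{-1/2}$.
> 4. Return any order with $\operatorname{Pred}_\tau(u)=S$.

Step 3 is a grow–shrink procedure driven by collinearity instead of the score. It adapts the local maximum-volume principle of rank-revealing factorizations (Gu and Eisenstat, 1996). The undecided nodes that it omits are nearly spanned by $S$, and those that it keeps are not too collinear. The threshold $\kappa^{-1/2}$ balances the two resulting errors.

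For a separating design, choose for each pair $v\ne w$ an environment $e$ that separates them. Take the factor $\Pi_e$ if $v\in I_e$ and $\mathrm{Id}-\Pi_e$ otherwise. The product $M_v$ of these factors over $w\ne v$ is the projection onto $b_v$.

> **Algorithm 3: Order search for a separating design**
>
> Run Algorithm 1, but append $v$ when the sample version of $\|P^\perp_{S\cup v}M_v\|$ is at most $p\rho$.

**Theorem 4.** Suppose that Assumptions 1–3 hold and $0<\varepsilon\le1$. There is a constant $C$, depending only on $B$, such that the returned order satisfies $\Delta(G_\tau)\le\varepsilon$ with probability at least $0.9$ in each of the following cases:

(a) Algorithm 1, for any design and $n\ge Cp^3\kappa/\varepsilon$;

(b) Algorithm 2, for $|T|=1$ and $n\ge Cp^3\sqrt\kappa/\varepsilon$;

(c) Algorithm 3, for a separating design and $n\ge Cp^6/\varepsilon$.

Each algorithm uses a number of operations polynomial in $p$, $N$ and $\log\kappa$.

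Theorem 4 needs neither faithfulness nor a lower bound on the edge weights. We next show that its powers of $\kappa$ cannot be reduced.

### 3.3 Lower bounds for every polynomial-time learner

We call a design *fixed* if its target sets stay the same while $p$ grows.

**Theorem 5.** Fix $B\ge30$ and a design with $T\ne\emptyset$, and let

$$\gamma=\tfrac12\min\{|T|,2\}.$$

There is a constant $\varepsilon_0>0$ with the following property. Let $k_1\ge0$ and $k_2\ge14$ be integers, and set $\varepsilon=\varepsilon_0p^{-k_1}$ and $\kappa=p^{k_2}$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner attains accuracy $\varepsilon$ from

$$n=\Bigl\lfloor\frac{\kappa^\gamma}{p^7\varepsilon}\Bigr\rfloor$$

samples per environment on the faithful models satisfying Assumptions 1–3.

The proof encodes an exact cover by pairs of nodes. In each pair, one node precedes the target and the other follows it, and every well-fitting order selects a valid cover. Yet the data are so close to a distribution that does not depend on the cover that a reduction can simulate them. Exact cover is also the starting point of Zhang et al. (2014). Simulations that remain valid only up to a sample budget are used in PAC learning by Blanc et al. (2025).

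Together, Theorems 4 and 5 determine the exponent for every fixed design:

**Corollary 6.** Fix $B\ge30$ and a design with $T\neq\emptyset$, and assume $\mathsf{NP}\ne\mathsf{RP}$. Then $\gamma$ is the least exponent for which some polynomial-time learner attains accuracy $\varepsilon$ from $\operatorname{poly}(p,1/\varepsilon)\,\kappa^\gamma$ samples on the faithful models satisfying Assumptions 1–3.

In particular, the lower bound applies to I-FLOP with any initialization and restart rule, provided that it is stopped after polynomial time. The exact minimizer of the same score has exponent zero.

The constructions for Theorem 5 use dense graphs. If the number of targets may grow, sparse graphs suffice.

**Theorem 7.** Fix $B\ge30$ and integers $k_1\ge2$, $k_2\ge14$, and set $\varepsilon=p^{-k_1}$ and $\kappa=p^{k_2}$. Consider the faithful models satisfying Assumptions 1–3 in which all interventions are single-node and $G^\star$ has maximum degree at most 18. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner attains accuracy $\varepsilon$ on this class from $n=\lfloor\kappa/(p^7\varepsilon)\rfloor$ samples per environment.

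Finally, overlap cannot be dropped from Theorem 4(a). One joint intervention with small variance is enough to make the problem hard, even without collinearity.

**Theorem 8.** Fix an integer $k\ge1$. Consider the faithful models with $m=1$ that satisfy Assumptions 1 and 2 with $\kappa=2$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner attains accuracy $p^{-11}$ on this class from $n=p^k$ samples per environment.

## 4. Conclusion

We have measured the sample cost of replacing exact minimization of the target-filtered pooled score by a fast search. Under Assumptions 1–3 with $B\ge30$, and assuming $\mathsf{NP}\ne\mathsf{RP}$, the cost is a factor $\sqrt\kappa$ for one targeted node and a factor $\kappa$ for every fixed design with more, up to powers of $p$. No design costs more than $\kappa$, and separating designs incur no factor of $\kappa$. Chen and Markham (2026) suggest extending their method to deterministic relations. Our bounds show that, for a fixed design, no fast method can keep a uniform finite-sample guarantee as that limit is approached.

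The results have three limitations. The upper bounds concern fit, and recovering every edge would also require conditions on edge strength. The lower bounds are worst-case and do not conflict with the good empirical performance of I-FLOP. We have not determined the optimal powers of $p$ and $B$. A natural next question is which growing designs, other than separating ones, have exponent zero.

## Appendix A. Proofs of Theoretical Results

The symbol $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $B$, and it is absolute where Assumption 3 is not used. Since the score and the algorithms center the data, we take all means to be zero.

### A.1 Likelihood and Perturbation Estimates

Let $\theta$ collect the edge weights and noise variances of a SEM on a DAG $G$, and let $b_v(\theta)$ be the coefficient vector of its standardized noise at $v$. With the true intervention distributions, its precision matrix in environment $e$ is

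$$K_\theta^{(e)}=\sum_{v\notin I_e}b_v(\theta)b_v(\theta)^\top+J^{(e)}.\tag{2}$$

At the true parameters this gives (1), because $\Pi_e=\sum_{v\in I_e}b_vb_v^\top\Sigma^{(0)}$.

Let $x_{e1},\dots,x_{ep}>-1$ be the eigenvalues of $(K_\theta^{(e)}-K^{(e)})\Sigma^{(e)}$, and let $\phi(x)=x-\log(1+x)$. The average KL divergence from the truth to this model is

$$
R(\theta)=\frac1{2(m+1)}\sum_e\Bigl[\operatorname{tr}\bigl((K_\theta^{(e)}-K^{(e)})\Sigma^{(e)}\bigr)-\log\det\bigl(K_\theta^{(e)}\Sigma^{(e)}\bigr)\Bigr]
=\frac{1}{2(m+1)}\sum_{e,j}\phi(x_{ej}).
$$

Define $\widehat R(\theta)$ by replacing $\Sigma^{(e)}$ with $\widehat\Sigma^{(e)}$ inside the trace only. Up to a constant, $\log\det K_\theta^{(e)}=-\sum_{v\notin I_e}\log\sigma_v^2(\theta)$. Both criteria therefore split into one pooled least-squares problem per node, which gives

$$
\Delta(G)=\min_\theta R(\theta),\qquad
S_{\mathrm{tf}}(G)=N\min_\theta\widehat R(\theta)+\frac{|E_G|}2\log N+\text{const}.\tag{3}
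$$

We call a family $(\widetilde\Sigma^{(e)})_e$ *$\eta$-close* if $\exp(-\eta)\Sigma^{(e)}\preceq\widetilde\Sigma^{(e)}\preceq\exp(\eta)\Sigma^{(e)}$ for all $e$. These inequalities pass to principal submatrices, inverses and conditional variances.

**Lemma 9.** Suppose that Assumption 1 holds.

(i) If $n\ge Cp$, then with probability at least $0.9$ the sample covariances are $\eta$-close for some $\eta\le\min\{1/5,\,C\sqrt{p/n}\}$.

(ii) If $(m+1)\Delta(G)\le1/6$, the covariances of the best model on $G$ are $\eta$-close with $\eta^2=6(m+1)\Delta(G)$.

(iii) Suppose also that Assumption 3 holds. Let $\widetilde\Pi_e$ and $\widetilde P_S$ be computed from an $\eta$-close family with $\eta\le1$, the former by (1). Then $\|\widetilde\Pi_e-\Pi_e\|\le C\eta$ and $\|\widetilde P_S-P_S\|\le C\eta$ for all $e$ and $S$.

**Proof.** (i) The matrix $n\widehat\Sigma^{(e)}$ is Wishart with $n-1$ degrees of freedom. The singular values of an $(n-1)\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt{n-1}$, except with probability at most $2\exp(-s^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=3\sqrt p$ and a union bound over at most $2^p$ environments.

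(ii) By (3), each eigenvalue satisfies $\phi(x_{ej})\le2(m+1)\Delta(G)\le1/3$. With $y=\log(1+x)$, we have $\phi(x)=\exp(y)-1-y$. This exceeds $1/3$ for $y<-1$ and is at least $y^2/3$ for $y\ge-1$. Hence $y^2\le6(m+1)\Delta(G)$.

(iii) Choose coordinates in which $\Sigma^{(0)}=\mathrm{Id}$. By (2) and Assumption 3, $0\preceq J^{(e)}\preceq K^{(e)}\preceq B\,\mathrm{Id}$. Each matrix in (1) thus has norm at most $B$ and changes by at most $B(\exp(\eta)-1)$. This proves the first bound.

If the columns of $Q$ form an orthonormal basis of $H_S$, then $P_S=QQ^\top$ and $\widetilde P_S=Q(Q^\top\widetilde\Sigma^{(0)}Q)^{-1}Q^\top\widetilde\Sigma^{(0)}$. Both $\widetilde\Sigma^{(0)}$ and $(Q^\top\widetilde\Sigma^{(0)}Q)^{-1}$ are within $\exp(\eta)-1$ of the identity, which proves the second bound. ∎

### A.2 Proof of Proposition 2

Work on the event of Lemma 9(i), and put $\eta'=\exp(\eta)-1\le1/4$. For $|s|\le1/2$ we have $\sup_{x>-1}\{sx-\phi(x)\}=\phi(-s)\le s^2$. Taking $s=\pm2\eta'$ gives $\eta'|x|\le\phi(x)/2+2\eta'^2$. Hence, for every DAG and every $\theta$,

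$$
|\widehat R(\theta)-R(\theta)|\le\frac{1}{2(m+1)}\sum_{e,j}\eta'|x_{ej}|\le\frac12R(\theta)+p\eta'^2 .
$$

If $S_{\mathrm{tf}}(G)\le S_{\mathrm{tf}}(G')$, then (3) yields

$$
\tfrac12\Delta(G)-p\eta'^2\le\tfrac32\Delta(G')+p\eta'^2+\frac{p^2\log N}{4N}.
$$

The claim follows from $\eta'^2\le Cp/n$ and $(\log N)/N\le(\log n)/n$. For the exact minimizer, take $G'=G^\star$. ∎

### A.3 Proof of Lemma 3

(a) Choose the parameters on $G_\tau$ that reproduce $\Sigma^{(0)}$, so that $b_v(\theta)=r_v^\tau$. In coordinates with $\Sigma^{(0)}=\mathrm{Id}$, equation (2) gives $K_\theta^{(e)}-K^{(e)}=\Pi_e-\Pi_e^\tau$. Since $\|\Sigma^{(e)}\|\le B$, we get $\sum_jx_{ej}^2\le B^2D(\tau)\le1/4$. Now use (3) and the bound $\phi(x)\le x^2$ for $|x|\le1/2$.

(b) We may assume that $I_e\ne\emptyset$. We may also assume that $(m+1)\Delta(G)\le1/6$, since the left side is at most 1. Consider the covariances of the best model on $G$. Identity (1) holds for that model, and $\tau$ is one of its topological orders. Writing $S_v=\operatorname{Pred}_\tau(v)$, we therefore have

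$$
\widetilde\Pi_e=\sum_{v\in I_e}\bigl(\widetilde P_{S_v\cup v}-\widetilde P_{S_v}\bigr),
\qquad\text{while}\qquad
\Pi_e^\tau=\sum_{v\in I_e}\bigl(P_{S_v\cup v}-P_{S_v}\bigr).
$$

Parts (ii) and (iii) of Lemma 9 give $\|\Pi_e-\Pi_e^\tau\|\le C(1+2|I_e|)\sqrt{(m+1)\Delta(G)}$. ∎

### A.4 Proof of Theorem 4

Work on the event of Lemma 9(i). By scale invariance, assume that $\|X_v\|=1$ for all $v$.

Every tested quantity is at most 1. In Algorithms 1 and 2 it involves two projections, so Lemma 9(iii) bounds its estimation error by $\rho$, provided that $C_1$ is large enough. Thus a test passes whenever the true quantity is zero, and passing implies that it is at most $2\rho$. In Algorithm 3 there are $p$ factors and $p\eta$ is bounded, so the same holds with $p\rho$ in place of $\rho$. Each test takes polynomially many operations, since comparing an operator norm with a threshold is a semidefiniteness check.

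Fix a topological order $\tau^\star$ of $G^\star$. For any order $\tau$ and $S=\operatorname{Pred}_\tau(v)$, define

$$
d_v(\tau)=1-\langle b_v,r_v^\tau\rangle^2=\|P_Sb_v\|^2+\|P^\perp_{S\cup v}b_v\|^2.\tag{4}
$$

The projections onto $b_v$ and $r_v^\tau$ differ by $\sqrt{d_v}$ in operator norm and by $\sqrt{2d_v}$ in Frobenius norm.

*Part (a).* Let $v$ be the first node of $\tau^\star$ outside $S$. Then $X_v=\sigma_vb_v+y$, where $y$ lies in the span of the earlier noises. That span is invariant under $\Pi_e$ and contained in $H_S$. Moreover, $\Pi_eb_v=\mathbf 1\{v\in I_e\}b_v$. All tested quantities therefore vanish for $v$, and the algorithm completes an order $\tau$.

Fix $e$, and define a linear map $E$ by

$$EX_v=P^\perp_{\operatorname{Pred}_\tau(v)}\bigl(\Pi_e-\mathbf 1\{v\in I_e\}\mathrm{Id}\bigr)X_v .$$

Then $\|EX_v\|\le2\rho$. The basis dual to $(X_v)$ has norms $(K^{(0)}_{vv})^{1/2}\le\sqrt\kappa$, so $\|E\|_F\le2p\rho\sqrt\kappa$.

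The map $\Pi_e-E$ sends $X_v$ to $\mathbf 1\{v\in I_e\}X_v$ plus a combination of predecessors of $v$. In the basis $(r_v^\tau)$ it is thus upper triangular, with the same diagonal as the diagonal matrix $\Pi_e^\tau$. Hence the symmetric matrix $\Pi_e-\Pi_e^\tau$ agrees with $E$ on and below the diagonal. It follows that $\|\Pi_e-\Pi_e^\tau\|_F^2\le2\|E\|_F^2$, and so $D(\tau)\le8p^2\rho^2\kappa$.

*Part (b).* Write $b_u=\sum_v\beta_vX_v$ and $A=\operatorname{Pred}_{\tau^\star}(u)$. Step 1 tests $|\beta_v|\,\omega(v\mid V\setminus v)^{1/2}$, and Step 2 tests $|\langle b_u,X_v\rangle|$. We have $\beta_v=0$ for $v\notin A\cup u$, and $\langle b_u,X_v\rangle=0$ for $v\in A$. Consequently $F\subseteq A\subseteq U$, and

$$|\beta_v|\le2\rho\sqrt\kappa,\qquad|\langle b_u,X_v\rangle|\le2\rho\qquad\text{for }v\in U\setminus F.$$

Let $\widehat\Gamma$ be the observational sample correlation matrix. Each move in Step 3 more than doubles $\Phi(S)=\kappa^{|S|/2}\det\widehat\Gamma_{SS}$. Since $\Phi(S)\le\kappa^{p/2}\Phi(F)$ for $S\supseteq F$, there are at most $(p/2)\log_2\kappa$ moves.

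The ratio $\widehat\omega/\omega$ lies in $[1/2,2]$, because $\eta\le1/5$. The final set therefore satisfies

$$
\omega(v\mid S)\le4\kappa^{-1/2}\quad(v\in U\setminus S),
\qquad
\omega(v\mid S\setminus v)\ge\tfrac14\kappa^{-1/2}\quad(v\in S\setminus F).
$$

The first inequality gives

$$
\|P^\perp_{S\cup u}b_u\|\le\sum_{v\in U\setminus S}|\beta_v|\,\omega(v\mid S)^{1/2}\le4p\rho\,\kappa^{1/4}.
$$

Next, expand $P_Sb_u$ in the basis of $H_S$ dual to $(X_v)_{v\in S}$. Its coefficients are $\langle b_u,X_v\rangle$, which vanish on $F$, and the dual vectors have norms $\omega(v\mid S\setminus v)^{-1/2}$. The second inequality thus gives $\|P_Sb_u\|\le4p\rho\,\kappa^{1/4}$. By (4), $D(\tau)=2d_u(\tau)\le64p^2\rho^2\sqrt\kappa$.

*Part (c).* The first node $v$ of $\tau^\star$ outside $S$ has $b_v\in H_{S\cup v}$, so the algorithm completes an order $\tau$. Let $S$ be a prefix of $\tau$. Every $w\in S$ satisfies $\|P_S^\perp b_w\|\le2p\rho$. Since $\sum_{w\in V}\|P_Sb_w\|^2=|S|$, we obtain

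$$\sum_{w\notin S}\|P_Sb_w\|^2=\sum_{w\in S}\|P_S^\perp b_w\|^2\le4|S|p^2\rho^2 .$$

Hence $d_v(\tau)\le4p^3\rho^2$ for every $v$, and the triangle inequality gives $D(\tau)\le8p^5\rho^2$.

In all three cases, substituting $\rho^2=C_1^2p/n$ and applying Lemma 3(a) completes the proof. ∎

### A.5 Hard Instances

We use two NP-complete problems. In *exact cover by 3-sets*, we are given triples $A_1,\dots,A_t\subseteq[q]$ and seek $z\in\{0,1\}^t$ such that the triples with $z_i=1$ partition $[q]$ (Garey and Johnson, 1979). We may assume $q\le3t$, and every solution has $\sum_iz_i=q/3$. The second problem is satisfiability with three distinct variables per clause and at most four clauses per variable (Tovey, 1984).

Each construction starts from an instance and a solution $z$. It has parameters $0<\mu\le1$ and $0<\delta\le p^{-1/2}$. All variables named $h,g,\nu,Y,Y',\xi$ are independent standard Gaussians. An intervention replaces its targets by fresh independent standard Gaussians. We write $g(A)=\sum_{j\in A}g_j$.

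**Construction I ($T=\{u\}$).** Set $\lambda=\delta$ and $u'=u$. The nodes are $u$, $o$ and the pairs $(i,s)\in[t]\times\{0,1\}$. Their equations are

$$
\begin{aligned}
X_{is}&=h_i+\lambda s\,g(A_i)+\lambda\delta\,\nu_{is}+\mu\delta(s-z_i)X_{u'},\\
X_o&=\textstyle\sum_ih_i+\lambda\,g([q])-\lambda Y,\\
X_u&=\tfrac{\mu}{\lambda}\bigl(\textstyle\sum_iX_{iz_i}-X_o\bigr)+\xi_u=\mu Y+\mu\delta\textstyle\sum_i\nu_{iz_i}+\xi_u .
\end{aligned}
$$

The last equality holds because $z$ is an exact cover. The causal order lists the nodes $(i,z_i)$ and $o$, then $u$, and then the nodes $(i,1-z_i)$.

**Construction II ($|T|\ge2$).** Choose distinct $u,u'\in T$, and let the other nodes of $T$ be isolated standard Gaussians. Use the equations above with $\lambda=1$. Immediately after $u$, insert the nodes $f_1,\dots,f_q,f_0,u'$ with

$$
X_{f_j}=g_j+\delta\nu_j+X_u,\qquad
X_{f_0}=\sum_{j=1}^qX_{f_j}-\delta Y',\qquad
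X_{u'}=\frac1\delta\Bigl(\sum_{j=1}^qX_{f_j}-X_{f_0}\Bigr)+\xi_{u'}=Y'+\xi_{u'}.
$$

**Construction III (bounded degree).** Set $\lambda=1$, and let $z$ be a satisfying assignment. The literal $\ell=(i,s)$ is true if $z_i=s$. Choose a true literal $\ell(j)$ in each clause $j$. There are nodes $a_\ell,a'_\ell,w_\ell$ for each literal, $f_{j\ell}$ for each literal $\ell$ in clause $j$, $c_j$ for each clause, and $u_i$ for each variable. Their equations are

$$
\begin{aligned}
X_{a_\ell}&=h_i+\delta\nu_\ell+\mu\delta(s-z_i)X_{u_i},\\
X_{a'_\ell}&=X_{a_\ell}-\delta Y_\ell,\\
X_{w_\ell}&=\delta^{-1}(X_{a_\ell}-X_{a'_\ell})+\xi_{w_\ell}=Y_\ell+\xi_{w_\ell},\\
X_{f_{j\ell}}&=g_j+\delta\nu_{j\ell}+X_{w_\ell},\\
X_{c_j}&=\mu\bigl(X_{f_{j\ell(j)}}-X_{w_{\ell(j)}}\bigr)+\xi_{c_j}=\mu g_j+\mu\delta\nu_{j\ell(j)}+\xi_{c_j},\\
X_{u_i}&=\tfrac12\textstyle\sum_{j\text{ contains variable }i}X_{c_j}+\xi_{u_i}.
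\end{aligned}
$$

Each of the nodes $w_\ell$, $c_j$ and $u_i$ is targeted in its own single-node environment. The causal order lists the nodes indexed by true literals, then the $c_j$, then the $u_i$, and then the nodes indexed by false literals.

We verify that these models lie in the required class, that they can be simulated, and that good orders reveal solutions.

**Lemma 10.** Each construction is a causally sufficient linear Gaussian SEM with $b_v=\xi_v$ for $v\in T$. Its variance inflation factors are at most $6p^3/(\lambda\delta)^2$, and Assumption 3 holds with a constant smaller than 30. In Construction III, the DAG has maximum degree at most 18.

**Proof.** Each equation writes $X_v$ as a combination of earlier nodes plus a term $Z_v$. For a targeted node, $Z_v=\xi_v$. For any other node, $Z_v$ is a combination of the shared factors $h,g$ and one private variable, whose coefficient has magnitude at least $\lambda\delta$.

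Regress each $Z_v$ on the earlier $Z_w$, which are linear functions of earlier nodes. The residuals are independent and nondegenerate, so we obtain a SEM without hidden variables. This operation only recombines the equations of untargeted nodes invertibly, so it preserves every environment.

In Construction III, the regression adds edges only between $a_{i0}$ and $a_{i1}$, and from the nodes $f_{j\ell},w_\ell$ to the other nodes $f_{j\ell'}$ of the same clause. The largest possible degree is that of $w_\ell$, which is at most $2+4\cdot4=18$.

Conditionally on $(h,g)$, the displayed equations have independent noises. The reciprocal of each noise standard deviation is at most $1/(\lambda\delta)$, and so is the ratio of each edge weight to that standard deviation. By (2), the conditional precision matrix has diagonal entries at most $p/(\lambda\delta)^2$. Therefore

$$\operatorname{Var}(X_v\mid X_{V\setminus v})\ge\operatorname{Var}(X_v\mid X_{V\setminus v},h,g)\ge(\lambda\delta)^2/p .$$

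Every node has variance at most $6p^2$, which gives the bound on the inflation factors.

For overlap, we may ignore isolated targets, whose distribution does not change. Each $I_e$ then has at most two nodes. From the displayed equations,

$$\operatorname{Var}(X_v)\le4,\qquad\operatorname{Cov}(X_v,\xi_w)=\mathbf 1\{v=w\}\qquad(v,w\in I_e).\tag{5}$$

If $Q_v$ is the value assigned to $v$, environment $e$ is therefore distributed as $X+\sum_{v\in I_e}\operatorname{Cov}(X,\xi_v)(Q_v-X_v)$. We have $|\operatorname{Cov}(c^\top X,\xi_v)|\le\|c\|$ and $\operatorname{Var}(Q_v-X_v)\le5$. It follows that $\Sigma^{(e)}\preceq(1+2\sqrt5)^2\Sigma^{(0)}$, and $(1+2\sqrt5)^2<30$. Conversely, (2) and (5) give $K^{(e)}\preceq K^{(0)}+J^{(e)}\preceq9K^{(0)}$. ∎

**Lemma 11.** For each environment there is a Gaussian distribution, computable in polynomial time from the instance, $\mu$ and $\delta$ without knowing $z$, such that the KL divergence from the environment to it is at most $p\mu^2\delta^2$.

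**Proof.** In Constructions I and II, put $h'_i=h_i-\mu\delta z_iX_{u'}$. Then

$$
X_{is}=h_i'+\lambda s\,g(A_i)+\lambda\delta\nu_{is}+\mu\delta sX_{u'},
\qquad
X_o=\sum_ih'_i+\frac{\mu\delta q}{3}X_{u'}+\lambda g([q])-\lambda Y .
$$

Thus $X$ is a linear function, not depending on $z$, of three blocks: the variables $(g,\nu,Y,Y')$, the targeted nodes $X_T$, and $h'$.

Generate the blocks in this order. Since $h$ is independent of the first two blocks, each coordinate is conditionally Gaussian with variance 1. The solution enters the conditional means only through two kinds of terms: $\mu\delta\sum_i\nu_{iz_i}$ for $X_u$, when $u\notin I_e$, and $-\mu\delta z_iX_{u'}$ for $h'_i$. Define the simulated distribution by deleting these terms. Since $\operatorname{Var}(X_{u'})\le3$ in every environment, the chain rule and data processing bound the divergence by $\frac12\mu^2\delta^2(t+3t)\le p\mu^2\delta^2$.

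In Construction III, put $h'_i=h_i-\mu\delta z_iX_{u_i}$ and argue in the same way. The deleted terms are $\mu\delta\nu_{j\ell(j)}$ for $X_{c_j}$ and $-\mu\delta z_iX_{u_i}$ for $h_i'$. They contribute at most $\mu^2\delta^2/2$ per clause and $2\mu^2\delta^2$ per variable, which is at most $p\mu^2\delta^2$ in total. ∎

**Lemma 12.** If an order $\tau$ satisfies $d_v(\tau)<\mu^2/16$ for all $v\in T$, then a solution of the instance can be read from $\tau$ in polynomial time.

**Proof.** Let $v\in T$ and $S=\operatorname{Pred}_\tau(v)$. Call a nonzero linear combination $\psi$ of the underlying Gaussians a *witness for $v$* if it lies in $H_S$ or is orthogonal to $H_{S\cup v}$. In both cases $\psi\perp r_v^\tau$, so Bessel's inequality gives

$$d_v(\tau)\ge\langle\psi,\xi_v\rangle^2/\|\psi\|^2 .$$

We call the right side the *value* of the witness. By hypothesis, no witness has value at least $\mu^2/16$.

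*Constructions I and II.* Let $S=\operatorname{Pred}_\tau(u)$. We first show that $S$ contains at most one node from each pair $\{(i,0),(i,1)\}$.

In Construction I, a pair in $S$ would give the witness

$$\psi=(X_{i1}-X_{i0})/\delta=g(A_i)+\delta(\nu_{i1}-\nu_{i0})+\mu X_u$$

for $u$. Its squared norm is at most $3+(\sqrt2+\sqrt3)^2<13$, so its value exceeds $\mu^2/13$.

In Construction II, no node $f_j$ with $0\le j\le q$ lies in $S$, since $X_{f_j}$ would be a witness for $u$ of value at least $1/5$. Each $f_j$ with $j\ge1$ precedes $u'$. Otherwise $\nu_j+Y'-\xi_{u'}$, which is orthogonal to every node except $f_j$, would be a witness for $u'$ of value $1/3$. Thus $S$, $u$ and $f_1,\dots,f_q$ all precede $u'$. A pair in $S$ would now give the witness

$$
\psi=\frac1\delta\Bigl(X_{i1}-X_{i0}-\sum_{j\in A_i}(X_{f_j}-X_u)\Bigr)=\nu_{i1}-\nu_{i0}-\sum_{j\in A_i}\nu_j+\mu X_{u'}
$$

for $u'$, of value at least $\mu^2/7$.

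In both constructions, set $y_i=1$ if $(i,1)\in S$ and $y_i=0$ otherwise. Apart from isolated nodes, $S$ is contained in $\{o\}\cup\{(i,y_i):i\in[t]\}$. Suppose that $y$ covers some element $j$ exactly $k\ne1$ times. Define

$$
\psi=Y-\mu\xi_u+\frac1{k-1}\Bigl(\lambda\sum_{i:\,y_i=1,\ j\in A_i}h_i-g_j\Bigr).
$$

Then $\psi$ is orthogonal to $X_u$, to $X_{u'}$ and to the isolated nodes. It is orthogonal to each $X_{iy_i}$, because the contributions of $h_i$ and $g_j$ cancel. Finally,

$$\langle\psi,X_o\rangle=\frac{\lambda k-\lambda}{k-1}-\lambda=0 .$$

So $\psi$ is a witness for $u$. Since $\|\psi\|^2\le2+(k+1)/(k-1)^2\le5$, its value is at least $\mu^2/5$, a contradiction. Hence $y$ is an exact cover.

*Construction III.* Each of the following statements holds, since its failure would provide the listed witness.

| Statement | Witness if it fails | For | Value at least |
|---|---|---|---|
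| $a_\ell\prec w_\ell$ | $\nu_\ell+Y_\ell-\xi_{w_\ell}$ | $w_\ell$ | $1/3$ |
| $w_\ell\prec f_{j\ell}$ | $X_{f_{j\ell}}$ | $w_\ell$ | $1/4$ |
| $f_{j\ell}\prec c_j$ for some $\ell$ in clause $j$ | $g_j-\mu\xi_{c_j}$ | $c_j$ | $\mu^2/2$ |
| $c_j\prec u_i$ if clause $j$ contains variable $i$ | $X_{u_i}$ | $c_j$ | $1/16$ |
| $a_{i0}$ and $a_{i1}$ do not both precede $u_i$ | $(X_{a_{i1}}-X_{a_{i0}})/\delta$ | $u_i$ | $\mu^2/6$ |

The first witness is orthogonal to every node except $a_\ell$. The third is orthogonal to every node except the $f_{j\ell}$ of clause $j$. The other three lie in the span of the predecessors.

Set $y_i=1$ if $a_{i1}\prec u_i$ and $y_i=0$ otherwise. Every clause $j$ contains a literal $\ell=(i,s)$ with $a_\ell\prec w_\ell\prec f_{j\ell}\prec c_j\prec u_i$. By the last row, $y_i=s$. Hence $y$ satisfies every clause. ∎

### A.6 Proof of Theorem 5, Corollary 6 and Theorem 7

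For Theorem 5, use Construction I or II. For Theorem 7, use Construction III and set $\gamma=1$. In all cases $(\lambda\delta)^2=\delta^{2/\gamma}$. We may assume that $p$ is large. For Theorem 5, constants may also depend on the fixed design.

We first show that every DAG $G$ with topological order $\tau$ satisfies

$$\max_{v\in T}d_v(\tau)\le\Lambda\,\Delta(G),\tag{6}$$

where $\Lambda$ is an integer constant for Theorem 5 and an integer multiple of $p$ for Theorem 7. For single-node targets, this is Lemma 3(b).

For a general fixed $I_e$, let $\zeta=\|\Pi_e-\Pi_e^\tau\|$. By (5), which also holds for isolated targets, $\Pi_eX_v=b_v$ and $\|\Pi_e^\tau X_v-b_v\|\le2\zeta$ for $v\in I_e$. The vectors $\Pi_e^\tau X_v$, $v\in I_e$, are triangular combinations of the $r_v^\tau$, $v\in I_e$, with positive diagonal. Applying Gram–Schmidt to them in the order $\tau$ therefore returns these $r_v^\tau$. Near an orthonormal family, Gram–Schmidt is Lipschitz with a constant depending only on the number of vectors. Hence $d_v(\tau)\le\|r_v^\tau-b_v\|^2\le C\zeta^2$ for small $\zeta$, and the bound is trivial otherwise. Lemma 3(b) now gives (6).

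Choose $\mu$ and $\delta$ to be powers of two with

$$
32\Lambda\varepsilon\le\mu^2<128\Lambda\varepsilon,
\qquad
(7p^3/\kappa)^\gamma\le\delta^2<4(7p^3/\kappa)^\gamma .
$$

For Theorem 5, setting $\varepsilon_0=1/(128\Lambda)$ ensures that $\mu\le1$. For Theorem 7, this follows from $k_1\ge2$. The condition $k_2\ge14$ gives $p\delta^2\le1$.

Suppose that the instance has a solution, and consider the corresponding model. It has three properties.

- By Lemma 10, its inflation factors are at most $6\kappa/7$, and its overlap constant is below $B$.
- By (6) and Lemma 12, every topological order of a DAG with $\Delta(G)<2\varepsilon$ yields a solution.
- By Lemma 11, the KL divergence from the whole data set to its simulation is at most
$$(m+1)\,n\,p\,\mu^2\delta^2\le C(m+1)\Lambda\,p^{-3}\le C/p .$$
By Pinsker's inequality, the total variation distance is $o(1)$.

It remains to ensure faithfulness. Regard the model as a SEM on the complete DAG in its causal order, or on the bounded-degree DAG in Construction III. For a linear Gaussian SEM on a fixed DAG, the unfaithful parameters have Lebesgue measure zero (Spirtes et al., 2000, Theorem 3.2). Applying this to each intervention DAG, we find faithful models arbitrarily close to ours. The covariances and the finitely many values $\Delta(G)$ are continuous in the parameters. A sufficiently close faithful model therefore satisfies Assumptions 1–3 and is simulated to within $o(1)$. In that model, every DAG with $\Delta(G)\le\varepsilon$ still yields a solution.

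Now suppose that the learner exists. Given an instance, draw the simulated data, which takes polynomial time at the required precision with total variation error $o(1)$. Run the learner for its polynomial time bound, decode a topological order of its output as in Lemma 12, and accept if the result is a solution. This procedure never accepts an instance without a solution. It accepts a solvable instance with probability at least $2/3-o(1)$. Hence $\mathsf{NP}=\mathsf{RP}$, which proves both theorems.

For Corollary 6, Theorem 4 attains the exponent $\gamma$. If a learner attained $\gamma'<\gamma$, then for $k_1=0$ and sufficiently large $k_2$ it would need fewer samples than Theorem 5 provides. Discarding the surplus samples gives a contradiction. ∎

### A.7 Proof of Theorem 8

We reduce from the NP-complete problem of deciding whether a graph has an independent set of size $t$ (Garey and Johnson, 1979). Let the graph have vertex set $I_1=V\setminus\{v\}$ and adjacency matrix $A$. Define the observational covariance by

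$$\Sigma^{(0)}_{I_1I_1}=\mathrm{Id}+p^{-3}A,\qquad\Sigma^{(0)}_{vi}=1/p\quad(i\in I_1),\qquad\Sigma^{(0)}_{vv}=1 .$$

For large $p$, its eigenvalues lie in $[3/4,5/4]$, so all inflation factors are at most $4/3$. For $S\subseteq I_1$,

$$\operatorname{Var}(X_v\mid X_S)=1-f(S)/p^2,\qquad f(S)=\mathbf 1^\top(\mathrm{Id}+p^{-3}A_{SS})^{-1}\mathbf 1 .$$

Let $a(S)$ be the number of edges inside $S$. The resolvent identity gives

$$f(S)=|S|-2p^{-3}a(S)+p^{-6}\,\mathbf 1^\top A_{SS}(\mathrm{Id}+p^{-3}A_{SS})^{-1}A_{SS}\mathbf 1 .$$

The last term lies between $0$ and $4p^{-5}a(S)$, since the squared degrees in $S$ sum to at most $2p\,a(S)$. Hence $p^{-3}a(S)\le|S|-f(S)\le1/p$. Thus $f(S)=t$ if $S$ is an independent set of size $t$, and $|f(S)-t|\ge p^{-3}$ otherwise.

Suppose that such a set $Z$ exists. Take the complete DAG that lists $Z$, then $v$, and then the remaining nodes, with parameters reproducing $\Sigma^{(0)}$. The equation of $v$ is $X_v=p^{-1}\sum_{i\in Z}X_i+\xi_v$, with $\sigma_v^2=1-t/p^2$.

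Let the intervention draw $X_{I_1}\sim\mathcal N(0,p^{-2k}\mathrm{Id})$. The observational environment can be simulated without knowing $Z$. To simulate the other one, draw $X_v\sim\mathcal N(0,1-t/p^2)$ independently of $X_{I_1}$. The KL divergence is at most $p^{-2k}$ per sample, and thus at most $p^{-k}$ in total.

Let $G$ have topological order $\tau$ and $\Delta(G)<2p^{-11}$, and put $S=\operatorname{Pred}_\tau(v)$. By Lemma 9(ii), the best model on $G$ is $\eta$-close with $\eta=O(p^{-11/2})$. In that model, the noise variance of $v$ equals both its conditional variance given $X_S$ in environment 0 and its conditional variance given $X_{I_1}$ in environment 1. The true values of these two quantities are $1-f(S)/p^2$ and $1-t/p^2$. Consequently

$$|f(S)-t|=O(p^2\eta)=O(p^{-7/2})<p^{-3},$$

so $S$ is an independent set of size $t$. The perturbation to a faithful model and the randomized reduction of Section A.6 now apply unchanged. ∎
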